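# The worst-case rate of the deep cut ellipsoid algorithm with a known optimal value: A sharp lower bound in dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

The deep cut ellipsoid algorithm of Frenk, Gromicho and Zhang converges at least at the geometric rate $q$ of the central cut version. This paper shows that in every dimension $n\geq3$ no better rate can be guaranteed, even if the optimal value is known and is used to place the cuts. For each deterministic rule that cuts along the current subgradient at a level between the optimal and the best recorded value, a Lipschitz convex function is constructed on which the error after $m$ steps is at least $q^m\exp(-Cm^{2/3})$, with $C$ depending only on $n$. The second factor cannot be replaced by a constant: cuts at the optimal level give an error $o(q^m)$ for every finite convex function with a minimizer inside the starting ball. The example also shows that, for $n\geq3$, the rate is sharp for deep constraint cuts.

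*Key words:* Convex programming, deep cut ellipsoid algorithm, rate of convergence, lower bound, known optimal value.

## 1. Introduction

Frenk, Gromicho and Zhang [4] proved that their deep cut ellipsoid algorithm converges at the rate

$$q:=\frac1{\sqrt{ab}},\qquad a:=\frac{n^2-1}{n^2},\qquad b:=\Big(\frac{n+1}{n-1}\Big)^{1/n},$$

and possibly faster when cuts of positive depth occur. Their objective cuts use the best recorded value as an estimate of the optimal value $f^*$. The most that a better estimate can achieve is a cut at the level $f^*$ itself, and then every objective cut at a nonoptimal point has positive depth. We determine how much this can improve the rate.

Section 2 describes the algorithm with an arbitrary choice of levels and proves the upper bounds. For unconstrained problems, the level $f^*$ always improves the error from $O(q^m)$ to $o(q^m)$.

Section 3 contains the main result, Theorem 3.4.1. For $n\geq3$ and every deterministic choice of levels between $f^*$ and the best recorded value, there is a convex function on which the geometric rate is exactly $q$. A corollary gives the corresponding result for the constraint cuts of the unmodified algorithm.

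## 2. The ellipsoid algorithm

### 2.1. Overview

The algorithm is due to Yudin and Nemirovsky (cf. [14]) and Shor (cf. [10]). Goffin (cf. [5]) obtained the rate $q$ for central cuts, and Lüthi (cf. [6]) treated constraints. Deep cuts were introduced by Shor and Gershovich (cf. [11]) and tested in [3] and [4]. Other ways of strengthening the cuts are studied in [1] and [13]. The use of $f^*$ to set the size of a subgradient step goes back to Polyak (cf. [8]).

Deep cuts have brought only modest gains in practice (cf. [13]), and examples of slow behavior on linear inequalities go back to [12] and [2]. Rodomanov and Nesterov (cf. [9]) point out that the central cut method stalls as $n\to\infty$. We know of no earlier result that determines the worst-case rate in function value for cuts at the level $f^*$.

We use the resisting oracle technique of [7] and a standard invariant cone argument. The upper bound adapts the trace and determinant argument of [4, Lemma 2.3.2].

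For a positive definite matrix $A$ write $E(A;x):=\{z:(z-x)^tA^{-1}(z-x)\le1\}$. Normals $g$ are always scaled so that $g^tAg=1$. A cut with normal $g$ and depth $\alpha\in[0,1)$ retains the halfspace $g^t(z-x)\le-\alpha$. The next ellipsoid is given by (cf. [2], [4])

$$x_+=x-\tau(\alpha)Ag,\qquad A_+^{-1}=\frac a{1-\alpha^2}\big(A^{-1}+\nu(\alpha)gg^t\big),\tag{1}$$

where

$$\tau(\alpha):=\frac{1+n\alpha}{n+1},\qquad \nu(\alpha):=\frac{2(1+n\alpha)}{(n-1)(1-\alpha)}\ \geq\ \nu:=\frac2{n-1}.$$

### 2.2. Description of the algorithm and an upper bound

Let $f:\mathbb R^n\to\mathbb R$ be convex. We start from $E(I;x_0)$ and make the following assumption, as in [4].

**Assumption 2.2.1.** The function $f$ has a minimizer $x^*$ with $\|x^*-x_0\|<1$.

Put $l_k:=\min_{j\le k}f(x_j)$. A *level rule* is a deterministic rule that selects $v_k\in[f^*,l_k]$ from $f^*$ and the oracle answers received so far. Step $k$ distinguishes two cases.

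*Case 1.* $\|x_k-x_0\|<1$. Take $d_k\in\partial f(x_k)$ and make an *objective cut*, with

$$g_k=\frac{d_k}{\sqrt{d_k^tA_kd_k}},\qquad \alpha_k=\frac{f(x_k)-v_k}{\sqrt{d_k^tA_kd_k}}.$$

*Case 2.* $\|x_k-x_0\|\geq1$. Make a *norm cut*, which retains $d_k^t(x-x_0)\le1$, where $d_k:=(x_k-x_0)/\|x_k-x_0\|$.

Both cuts retain all minimizers in the starting ball. The rule $v_k=l_k$ is that of [4]. If $d_k=0$ or $\alpha_k=1$, a minimizer has been found, so we consider only runs in which this does not happen.

The rule $v_k=f^*$ can produce substantial cuts. Suppose $f$ is any norm of $x-x^*$. Then (1) and $|d_k^t(x_{k+1}-x^*)|\le f(x_{k+1})$ show that an objective cut which does not increase $f$ has depth at least $1/(n+2)$. For large $n$, a cut of that depth lowers the logarithm of the volume about four times as much as a central cut. For general functions we have the following result.

**Theorem 2.2.1.** *Let $n\geq2$ and let Assumption 2.2.1 hold. Then $l_m-f^*=O(q^m)$ for every level rule, and $l_m-f^*=o(q^m)$ for the rule $v_k=f^*$.*

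**Proof.** Put

$$\Pi_k:=\prod_{j<k}(1-\alpha_j^2),\qquad J_m:=I+\nu\sum_{k<m}a^{-k}\Pi_kg_kg_k^t.$$

By (1) and induction, $J_k\preceq a^{-k}\Pi_kA_k^{-1}$. Hence

$$\frac{\det J_{k+1}}{\det J_k}=1+\nu a^{-k}\Pi_k\,g_k^tJ_k^{-1}g_k\geq1+\nu=b^n.$$

The arithmetic–geometric mean inequality gives

$$n(b^m-1)\le\nu\sum_{k<m}a^{-k}\Pi_k\|g_k\|^2.\tag{2}$$

Since $x^*$ lies in every ellipsoid, $\sqrt{d_k^tA_kd_k}\geq d_k^t(x_k-x^*)$. For norm cuts this yields $\|g_k\|\le(1-\|x^*-x_0\|)^{-1}$. As $ab>1$, they contribute $O(a^{-m})=o(b^m)$ to (2).

We may assume $l_m>f^*$. For objective cuts we get $\|g_k\|\le L_f/(l_m-f^*)$, where $L_f$ is a Lipschitz constant of $f$ on the starting ball. This proves the first claim.

If $v_k=f^*$, then even $\|g_k\|\le\alpha_kL_f/(l_m-f^*)$. Since $\Pi_k\alpha_k^2=\Pi_k-\Pi_{k+1}\to0$, we have $\sum_{k<m}a^{-k}\Pi_k\alpha_k^2=o(a^{-m})$, and the second claim follows. □

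## 3. A worst-case example

From now on $n\geq3$ and $h:=1/n$. We translate coordinates so that the minimizer will be the origin, and the optimal value will be $0$.

A cut at the level $f^*$ is almost central if the center is very close to the minimizer relative to the ellipsoid. It is also almost central if $f$ is very steep at the center. Our example alternates between these two situations, which we call *low* and *high* steps.

The difficulty is that whenever a high cut removes an earlier high center, convexity forces a large drop in function value. Long chains of such drops would mean fast convergence. We therefore divide the run into stages, arranged so that the high cuts of one stage retain the centers of all earlier stages. The values at high steps can then be raised again when a new stage begins.

### 3.1. A triangle of central cuts

The building block is a sequence of three cuts that returns the center to the origin. Put $\kappa:=a^{3/2}<1$ and $Q:=q^{-3}$, and identify $\operatorname{span}(e_1,e_2)$ with $\mathbb R^2$.

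**Lemma 3.1.1.** *There are three central cuts, with normals $u_0,u_1,u_2\in\mathbb R^2$, that lead from $E(I;0)$ through centers $P_1,P_2\in\mathbb R^2$ to $E((T^tT)^{-1};0)$. Here $T=\operatorname{diag}(W,\kappa I_{n-2})$, the matrix $W$ is upper triangular with diagonal entries $W_1,W_2$, and the following hold for $\sigma,\sigma'\in\{1,2\}$.*

(a) $1<Q<W_2<W_1<Q^n=W_1W_2\kappa^{n-2}$. *In particular, $W_2\kappa^{n-2}>1$.*

(b) $u_0^te_1>0$, $\ u_\sigma^te_1<0$, $\ e_2^tP_\sigma>0$ *and* $u_\sigma^tP_\sigma>0$.

(c) *For some $c_0>0$, we have $u_\sigma^t(W^{-j}P_{\sigma'}-P_\sigma)\le-c_0$ for all $j\geq1$, and $u_1^t(P_2-P_1)\le-c_0$.*

(d) $e_1^tW^{-j}P_\sigma\geq-1/(n+1)$ *for all $j\geq0$.*

**Proof.** Put

$$\rho:=\frac1{1+h},\qquad\beta:=1+\nu=\frac{1+h}{1-h},\qquad D:=\frac{\rho(1-\rho^2)}2=\frac{h(2+h)}{2(1+h)^3}.$$

Since $h\le1/3$, we have $0.9h\le2D\le1/3$. Also $2D^2\le h/5$, which follows on expansion from $2-8h+10h^2>0$. By a change of sign, the equation

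$$c=\tfrac12+D-h(\tfrac12-c^2)$$

has a root $c\in(\frac12,\frac23)$. Put $\bar c:=c-2D=1-h-c+2hc^2$. Then

$$c\le\tfrac12+D,\qquad0<\bar c\le\tfrac12-D,\qquad c^2+\bar c\geq\tfrac34-\tfrac h2\geq\tfrac12.\tag{3}$$

*The cuts.* Make any first central cut. Let $H_j$ be the inverse of the ellipsoid matrix after $j$ cuts, and put $p_\sigma:=nP_\sigma$. For the moment use coordinates in which $H_1=I$. Then $\|p_1\|=1$ and $H_0p_1=\rho^2p_1$.

Choose the second normal $u$ with $u^tp_1=c$. Then $p_2=p_1-\rho u$ and $H_2=a(I+\nu uu^t)$, so

$$p_1^tH_2p_2=(1+h)\bar c,\qquad p_2^tH_2p_2=a(1+\nu c^2)-2c/\rho+1=\rho^2.\tag{4}$$

The central cut with normal $H_2p_2/\rho$ therefore returns the center to $0$. By (1),

$$p_2^tH_3p_2=1,\qquad p_1^tH_3p_2=(1+h)^3\bar c,\qquad p_1^tH_3p_1=a^2Y,$$

where

$$Y:=1+\nu(c^2+\Lambda\bar c^2),\qquad \Lambda:=\frac{(1+h)^3}{1-h}.$$

Let $w\neq0$ lie in the plane spanned by $p_1,p_2$. Let $V$ be the orientation preserving linear map of this plane that satisfies $\|Vp\|_{H_3}=\|p\|_{H_0}$ and maps $w$ to a positive multiple of itself. It depends continuously on $w$. Put $W:=V^{-1}$, let $W_1$ be its eigenvalue at $w$, and let $W_2$ be the other eigenvalue.

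We first take $w=p_1$. Then $W_1^2=a^3\beta Y$. Comparing determinants gives $W_1^2W_2^2=a^6\beta^3$, so $W_2^2=a^3\beta^2/Y$.

*Proof of* (a). Since $Q^2=a^3\beta^{3/n}$ and $n\geq3$, it suffices to show

$$\sqrt\beta<Y<\beta,\qquad Y<\beta^2a^{3(n-1)}.\tag{5}$$

From $\sqrt\Lambda\geq1+2h$ and (3) we get $c+\sqrt\Lambda\,\bar c\geq1-h+2h(c^2+\bar c)\geq1$. Hence $c^2+\Lambda\bar c^2\geq\frac12$. In the other direction, (3) gives

$$c^2+\Lambda\bar c^2\le\frac12+2D^2+\frac{h(4+3h+h^2)}{4(1-h)}(1-0.9h)^2\le\frac12+\frac{6h}5,$$

because $(4+3h+h^2)(1-0.9h)^2=4-4.2h-1.16h^2+0.63h^3+0.81h^4\le4-4h$. Thus

$$\frac1{1-h}\le Y\le\frac{1+2.4h^2}{1-h},\tag{6}$$

which implies the first part of (5). For the second part, the logarithmic series gives

$$\ln\big((1-h)\beta^2a^{3(n-1)}\big)\geq\Big(3h-\frac{h^2}2+h^3-\frac{h^4}4\Big)-\Big(3h-3h^2+\frac{3h^3}2\Big)$$

and $\ln(1+2.4h^2)\le2.4h^2-2.3h^4$. The two bounds differ by $h^2(0.1-0.5h+2.05h^2)>0$.

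*The orbits of $p_1$ and $p_2$.* Define linear forms on the plane by

$$\psi_0(p):=p_1^tp,\qquad\psi_1(p):=u^tp/c,\qquad\psi_2(p):=p_2^tH_3p.$$

For $\sigma=1,2$, the form $\psi_\sigma$ is a positive multiple of the normal used at $P_\sigma$, and $\psi_\sigma(p_\sigma)=1$. Let $\mu(p)$ be the coefficient of $p_2$ in the basis $p_1,p_2$. Since $\psi_1(p_2)<0<\psi_0(p_2)<1$, we have $\psi_1\le\psi_0$ wherever $\mu\geq0$.

The orthogonal projections of $p_2$ on $p_1$ with respect to $H_0$ and $H_3$ have coefficients

$$\pi_0=1-\rho c,\qquad\pi_3=\frac{(1+h)\bar c}{(1-h)^2Y}\geq(1+h)\bar c.$$

Consequently $V(p_2-\pi_0p_1)=(p_2-\pi_3p_1)/W_2$. By (3),

$$\pi_0-\pi_3\le h(1+c-2c^2-\bar c)\le\tfrac34h\le1-\rho.$$

By (6), $W_1^2\geq(1+h)^4(1-h)>\rho^{-2}$. Moreover $H_2\succeq a^2H_0$, and so

$$\psi_2(Vp_2)\le\|Vp_2\|_{H_3}=\|p_2\|_{H_0}\le\rho/a<1.$$

The set $\Omega:=\{p:0\le\mu(p)\le1,\ \psi_0(p)\le1,\ \psi_2(p)\le1\}$ contains $p_2$. It contains $p_1$ because $\psi_2(p_1)\le(1+h+2h^2+h^3)/2<1$. For $p\in\Omega$ and $\mu=\mu(p)$ we have $\mu(Vp)=\mu/W_2$ and

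$$\psi_0(Vp)=\frac{\psi_0(p)}{W_1}+\frac{\mu(\pi_0-\pi_3)}{W_2}<1,\qquad \psi_2(Vp)\le\frac{1-\mu}{W_1}+\mu\psi_2(Vp_2)<1.$$

Hence all three forms are smaller than $1$ at $V^jp_\sigma$ for every $j\geq1$.

*Choice of $w$.* The powers $V^j$ tend to zero geometrically, uniformly for $w$ near $p_1$. Therefore (a) and the strict inequalities just proved persist, with a uniform margin, when $w$ is turned slightly. Turn it away from $p_2$, so that $p_1$ and $p_2$ lie strictly on the same side of $\mathbb Rw$.

Return to $H_0$-orthonormal coordinates, with $e_1$ pointing along $-w$ and $e_2$ in the plane, on the side of $p_1,p_2$. Then $H_3=T^tT$, and (c) holds. At $p_1$ the three normals have signs $-,+,+$, which gives (b).

For $w=p_1$ we have $-e_1^t(p/n)=\psi_0(p)/(n+1)$. This gives (d) with a uniform margin, except at $P_1$ itself. There (d) follows from $\|P_1\|=1/(n+1)$. □

The next lemma lets us aim a slightly perturbed triangle at a given target.

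**Lemma 3.1.2.** *There is a constant $C_0$ with the following property for all small $\omega>0$. Let $\|z\|,\|z'\|\le\omega$, and let $E(I;z)$ be cut with normal $u_0$ and any depth in $[0,\omega]$. Then the directions of the next two cuts can be chosen so that, if their depths are $\omega-\zeta_1$ and $\omega-\zeta_2$ with $\zeta_1,\zeta_2\in[0,\omega]$:*

- *their normals and centers are within $C_0\omega$ of $u_\sigma$ and $P_\sigma$;*
- *the final inverse matrix is $\tilde T^t\tilde T$ with $\|\tilde T-T\|\le C_0\omega$;*
- *the final center is within $C_0(\zeta_1+\zeta_2)$ of $z'$.*

**Proof.** First let $\zeta_1=\zeta_2=0$. The third cut can move the center exactly to $z'$ if, after the second cut, the distance from the center to $z'$ in the norm of the ellipsoid equals $\tau(\omega)$. Regard this as an equation for the angle of the second normal in $\mathbb R^2$.

At the unperturbed triangle, the squared distance in (4) has derivative $2(1+h)(2hc-1)\neq0$ with respect to $c$, and $c$ is the cosine of an angle in $(0,\pi/2)$. The implicit function theorem gives a solution within $O(\omega)$ of the original angle. Take $\tilde T$ to be the upper triangular Cholesky factor. All claims, including those for $\zeta_\sigma\neq0$, follow from the smoothness of (1). □

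### 3.2. Arrangement of the triangles

We use three large parameters $\Theta$, $K$ and $i_0$, chosen in this order. For $i\geq i_0$ put

$$L_i:=\lfloor\sqrt i\rfloor,\qquad\omega_i:=e^{-K\sqrt i},\qquad\epsilon_i:=\Theta(Q/W_2)^{L_i}.$$

Note that $\epsilon_i\to0$. Define orthogonal maps

$$R_iz:=(z_2\cos\epsilon_i-z_3\sin\epsilon_i,\ \ z_2\sin\epsilon_i+z_3\cos\epsilon_i,\ \ z_4,\ldots,z_n,\ z_1).$$

Stage $i$ consists of $L_i$ triangles, indexed by $p=0,\ldots,L_i-1$. Between stages the coordinates are shifted cyclically and tilted slightly.

Formally, a *scheme* assigns to each triangle $(i,p)$ a matrix $T_{ip}$, three vectors $u_{ip\sigma}$ and two points $P_{ip\sigma}$, all within $C_0\omega_i$ of $T$, $u_\sigma$ and $P_\sigma$. Its *frames* are

$$Z_{i_0,0}:=I,\qquad Z_{i,p+1}:=T_{ip}Z_{ip},\qquad Z_{i+1,0}:=R_{i+1}Z_{i,L_i}.$$

Number the steps $(i,p,\sigma)$, $\sigma=0,1,2$, consecutively by $k=0,1,\ldots$. Step $k$ has normal $g_k:=Z_{ip}^tu_{ip\sigma}$. It is *low* if $\sigma=0$ and *high* otherwise. A high step has center $x_k:=Z_{ip}^{-1}P_{ip\sigma}$, *rank* $r_k:=2p+\sigma$ and *nominal depth* $\gamma_k:=\omega_i$.

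**Lemma 3.2.1.** *Let $\theta>1$. One can choose $\Theta,K,i_0$, constants $c_1,C_1>0$, and an open convex cone $\mathcal K$ containing a vector with positive coordinates, such that every scheme has the following properties.*

(i) *For $k=(i,p,\sigma)$, we have $\|Z_{ip}\|\le q^{-k}e^{C_1i}$ and $\|Z_{ip}^{-1}\|\le q^ke^{C_1i}$.*

(ii) *Low normals are positive on $\mathcal K$, and high normals are negative on $\mathcal K$.*

(iii) *Every high step has $g_k^tx_k\geq c_1\geq2\gamma_k$. Give it the weight $\bar s_k:=q^ke^{-C_1i}\omega_i^{2r_k}$, where $i$ is its stage. Then any two distinct high steps $k,j$ satisfy*

$$g_k^t(x_j-x_k)\le-c_1\qquad\text{or}\qquad\bar s_k|g_k^tx_j|\le\tfrac12\bar s_j\gamma_j.$$

(iv) *Every coordinate of every high center is at least $-\theta/(n+1)$.*

*Here $i_0$ may be taken arbitrarily large.*

**Proof.** In this proof, constants $C$ depend only on $n$ and $\Theta$. The symbol $o(1)$ denotes a quantity that is uniformly small once $i_0$ is large.

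Within a bounded number of stages starting at stage $i$, a product of the matrices $T_{ip}^{\pm1}$ and the rotations differs from its unperturbed value by at most $e^{CL_i}\omega_i$. All scaling factors and comparison values used below for such products lie between $e^{-CL_i}$ and $e^{CL_i}$. For large $K$ we may therefore estimate these products using the unperturbed data. Estimates over more stages will be obtained by multiplying estimates for single stages.

*A change of variables.* Let $S_i$ be diagonal, with

$$(S_i)_{11}:=1,\qquad(S_i)_{jj}:=\epsilon_i(Q/\kappa)^{(j-2)L_i}\quad(j\geq2).$$

By Lemma 3.1.1(a), $(S_i)_{nn}=\Theta(W_1/Q)^{L_i}$. The *variables of stage $i$* are $\xi=S_i^{-1}Z_{i0}x$. They are carried to those of stage $i+1$ by a matrix $G_i$, whose unperturbed value is $S_{i+1}^{-1}R_{i+1}T^{L_i}S_i$. Since $\|W^L\|\le CW_1^L$, multiplication gives

$$Q^{-L_i}G_i\xi=\big(\Theta\xi_2,\ \ \Theta\xi_2+\varrho_2\xi_3,\ \ \varrho_3\xi_4,\ldots,\varrho_{n-1}\xi_n,\ \ \varrho_n\Theta^{-1}\xi_1\big)+o(1)\|\xi\|.\tag{7}$$

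Here $\varrho_j:=(S_i)_{jj}/(S_{i+1})_{jj}$ takes one of two positive values, both independent of $\Theta$, because $L_{i+1}-L_i\in\{0,1\}$. The leading map in (7) is invertible. Hence

$$\|G_i\|\le CQ^{L_i},\qquad\|G_i^{-1}\|\le CQ^{-L_i}\le1.\tag{8}$$

Multiplying these bounds proves (i).

*The cone.* Put

$$\mathcal C:=\{\lambda(e_1+e_2+\zeta):\lambda>0,\ \|\zeta\|_\infty<1/3\}.$$

On $\mathcal C$ we have $\|\xi\|_\infty\le2\xi_2$. For large $\Theta$, (7) therefore gives $G_i\mathcal C\subseteq\mathcal C$. Thus the cones $\mathcal K_i:=Z_{i0}^{-1}S_i\mathcal C$ increase with $i$. Take $\mathcal K:=\mathcal K_{i_0}$.

In the variables of stage $i$, the normal of step $(i,p,\sigma)$ is

$$W_1^p\,(u_\sigma^te_1)\,(e_1+o(1)).\tag{9}$$

By Lemma 3.1.1(b), it has the sign asserted in (ii) on all of $\mathcal K_i$.

In the variables of stage $i+1$, the center of the high step $(i,p,\sigma)$ is

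$$W_2^{L_i-p}\,(e_2^tP_\sigma)\,(e_1+e_2+o(1)).\tag{10}$$

Indeed, the relative size of its last coordinate is at most $C(W_1/W_2)^{L_i}/(S_{i+1})_{nn}\le C(Q/W_2)^{L_i}$. All high centers of stage $i$ therefore belong to $\mathcal K_{i+1}$.

*Proof of* (iii). The first assertion follows from Lemma 3.1.1(b). Let $k=(i,p,\sigma)$ and $j=(i',p',\sigma')$ be distinct high steps. If $i'<i$, then $x_j\in\mathcal K_i$ and so $g_k^tx_j<0$. If $i'=i$ and $r_j>r_k$, Lemma 3.1.1(c) applies.

Now let $i'>i$. By (8) and (10), the coordinates $\xi$ of $x_j$ in the variables of stage $i$ satisfy

$$\|\xi\|\le CW_2^{L_{i'}-p'}\prod_{\ell=i}^{i'}\big(CQ^{-L_\ell}\big).\tag{11}$$

By (9), $|g_k^tx_j|\le CW_1^p\|\xi\|$. We consider three ranges, recalling that $W_2<W_1<Q^n$.

- If $i'\geq i+2n$, the first $n$ factors in (11) absorb $W_1^p$ and the last $n$ absorb $W_2^{L_{i'}-p'}$. Thus $g_k^tx_j=o(1)$.
- If $i'\geq i+n$ and $p'\geq p$, then $W_1^pW_2^{L_{i'}-p'}\le W_1^{L_{i'}}$. The last $n$ factors suffice for the same conclusion.
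- If $i<i'<i+n$ and $p'\geq p$, we estimate in the frames instead. From $\|W^{-L}\|\le CW_2^{-L}$ and $\|T^{-L}\|\le C\kappa^{-L}$,
$$|g_k^tx_j|\le CW_2^{-(L_i-p)}\,\kappa^{-(n-2)L_i}\,W_2^{-p'}\le C(W_2\kappa^{n-2})^{-L_i}=o(1).$$

For a suitable $c_1$, the first alternative in (iii) therefore holds unless $i\le i'<i+2n$ and $r_j<r_k$. In that remaining case $|g_k^tx_j|\le e^{CL_i}$. Since $2r_k\le4\sqrt i$ and $\sqrt{i'}-\sqrt i\le n/\sqrt i$,

$$\frac{\bar s_j\gamma_j}{\bar s_k}\geq\frac{e^{-CL_i}}{\omega_i}\Big(\frac{\omega_{i'}}{\omega_i}\Big)^{2r_k-1}\geq\exp\big(K\sqrt i-CL_i-4nK\big).$$

The second alternative follows when first $K$ and then $i_0$ are large.

*Proof of* (iv). Consider a high center of stage $i_0+d$, and put $L:=L_{i_0}$. For $d=0$ use Lemma 3.1.1(b) and (d). For $d\geq2n$ the center is $o(1)$, by (11) and $\|S_{i_0}\|\le CW_1^L$.

Let $1\le d<2n$. For $0\le r\le d$, let $z^{(r)}$ be the center in the frame $Z_{i_0+d-r,0}$, so that we must bound $z^{(d)}$. Put

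$$\zeta_r:=z_2^{(r)}\cos\epsilon_{i_0+d-r}-z_1^{(r)}\sin\epsilon_{i_0+d-r}.$$

Inverting the rotations shows that, for $j\geq3$,

$$z_j^{(r)}=\kappa^{-(j-2)L+O(1)}\zeta_{r-j+2}\quad\text{if }r\geq j-2,\qquad z_j^{(r)}=0\quad\text{otherwise}.\tag{12}$$

We have $z_2^{(0)}>0$ and $|z_1^{(0)}|\le Cz_2^{(0)}$, so $\zeta_0>0$.

For $1\le r\le n-2$ we have $z_n^{(r-1)}=0$. By induction, $z_1^{(r)}$, $z_2^{(r)}$ and $\zeta_r$ are then $O(W_2^{-L})$.

For $r\geq n-1$, (11) gives $\|\xi\|\le CW_2^LQ^{-nL}$ in the variables of stage $i_0+d-r$. Hence $z_1^{(r)}$ and $z_2^{(r)}$ are $o(1)$, and

$$|\zeta_r|\le C\epsilon_{i_0}\|\xi\|\le CQ^{-(n-1)L}.$$

Now $W_2\kappa^{n-2}>1$. Also $Q^{n-1}\kappa^{n-2}>1$, because

$$(n-1)\ln b+(2n-3)\ln a>\frac{2(n-1)}{n^2}-\frac{2n-3}{n^2-1}>0.$$

Thus $\kappa^{-(n-2)L}\zeta_r=o(1)$ for $r\geq1$. By (12), every coordinate of $z^{(d)}$ is at least $-o(1)$. □

### 3.3. Description of the oracle

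A scheme may leave the unit ball, which would trigger norm cuts. To prevent this, we first shrink the ellipsoid.

*The ideal opening.* Start from $E(I;0)$. A *pair* consists of a central cut in direction $e_j$, which is a low step, and a cut of depth $h^2$ in direction $-e_j$, which is a high step. Since $\tau(h^2)=h$, a pair returns the center to $0$. A *round* consists of pairs for $j=1,\ldots,n$. By (1), it scales a ball by

$$\vartheta:=\frac{1-h}{1+h}\,\chi,\qquad\chi:=\Big(\frac{n^2+1}{n^2-1}\Big)^{(n-1)/2}<e^{1/(n+1)}<1+h.$$

In particular, $\vartheta<1-h$. In round $r=0,1,\ldots$, the high center on axis $j$ is $-\chi_j\vartheta^re_j/(n+1)$, where $\chi_j\in[1,\chi]$ does not depend on $r$. Its cut retains

$$e_j^tx\geq-(1-h)\chi_j\vartheta^r/(n+1).\tag{13}$$

All later high centers of the opening satisfy (13) strictly.

Fix $1<\theta<(1-h)/\vartheta$ and apply Lemma 3.2.1, with $\omega_{i_0}$ small enough for Lemma 3.1.2. Fix $y\in\mathcal K$ with positive coordinates. A step $k$ of stage $i$ has $i=O((k+1)^{2/3})$. By (i), the high centers of all schemes are therefore uniformly bounded.

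Choose the number $N$ of opening rounds so that these centers, multiplied by $\vartheta^N$, have norm at most $1/3$. By (iv), the scaled centers satisfy every inequality (13) with $r<N$, with a uniform margin.

The actual run will be a small perturbation of this opening, followed by a scheme. From now on we number the steps from the beginning of the opening; this changes the bounds in (i) only by a constant factor. One large parameter $M$ remains to be chosen. Constants $c,C>0$ are now independent of $M$ and of the level rule. Put

$$\langle k\rangle:=(k+30)^{2/3},\qquad\eta_k:=e^{-M\langle k\rangle},\qquad\lambda_k:=q^k\eta_k.$$

The *target* of a low step $k$ is $\lambda_ky$, and the next low step is denoted by $k^+$. We start at $x_0:=\lambda_0y$.

*The normals.* In the opening, a low normal has direction $e_j$. The following high normal has direction $A_k^{-1}(x_k-\lambda_{k+1}y)$. Its nominal depth $\gamma_k$ is the depth that would move the center exactly to $\lambda_{k+1}y$.

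Let $Z:=A_{2nN}^{-1/2}$. After the opening we build a scheme in the coordinates $Zx$. In the frame of each triangle the current ellipsoid has matrix $I$. We choose its normals and the matrix $T_{ip}=\tilde T$ by Lemma 3.1.2, with $\omega=\omega_i$, aiming at the next target.

*The values at high steps.* At each step $k$ the oracle returns the value and gradient at $x_k$ of an affine function $f_k$. For high $k$ put

$$f_k(x):=s_k\big(\gamma_k+g_k^t(x-x_k)\big).$$

The algorithm then cuts with depth $\gamma_k-v_k/s_k$. Choose the weights $s_k>0$ of the opening successively. Afterwards let $s_k$ be a fixed small multiple of the weight $\bar s_k$ in Lemma 3.2.1. By (i), this can be done in advance so that, whenever the opening is close to the ideal one,

$$s_k\|g_k\|\le1,\qquad s_k\|g_k\|\le\tfrac14h^2s_j\quad\text{for every high opening step }j<k.\tag{14}$$

*The values at low steps.* Define a convex function $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'(\lambda)=\eta_k$, where $k$ is the low step for which $\lambda_k$ is nearest to $\lambda$. Let $\phi_k$ be the affine function that agrees with $\phi$ near $\lambda_k$. For low $k$ put

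$$f_k(x):=\phi_k\big(g_k^tx/g_k^ty\big).$$

We have $c\eta_k\lambda_k\le\phi(\lambda_k)\le\eta_k\lambda_k$. For $M\geq1$,

$$\delta_k:=\tfrac12(\eta_k-\eta_{k^+})(\lambda_k-\lambda_{k^+})\geq\frac{c\,\eta_k\lambda_k}{k+30}.$$

Integrating $\phi'-\eta_k$ gives, for distinct low steps $j,k$,

$$\phi(\lambda_j)-\phi_k(\lambda_j)\geq\delta_{\min(j,k)},\qquad\phi_k(0)\le-\delta_k.\tag{15}$$

**Lemma 3.3.1.** *For large $M$ and every level rule supplied with $f^*=0$, this process continues indefinitely without norm cuts. Every $f_k$ is $1$-Lipschitz. Moreover,*

$$\|x_k-\lambda_ky\|\le\eta_k^{1/2}\lambda_k,\qquad\|\nabla f_k\|\le C\eta_k\qquad(k\text{ low}),\tag{16}$$

$$\|x_k\|\le q^ke^{C\langle k\rangle},\qquad\min\{f_k(x_k),-f_k(0)\}\geq q^ke^{-C\langle k\rangle}\qquad(k\text{ high}).\tag{17}$$

*All high normals are negative on a fixed ball $U$ around $y$. As $M\to\infty$, the opening converges to the ideal one, uniformly in the rule.*

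**Proof.** We use induction over the pairs and triangles. Lemma 3.2.1 applies to an unfinished scheme, since its data can be completed by the unperturbed ones.

As long as the opening is close to the ideal one, its normals have directions close to $\pm e_j$, and $Z$ is close to $\vartheta^{-N}I$. By (ii) and the positivity of $y$, there is then a fixed ball $U$ around $y$ on which all low normals are positive and all high normals are negative. Thus $\|g_k\|\le Cg_k^ty$ for low $k$, which is the gradient bound in (16).

Since $i\le C\langle k\rangle$ and $r_k\le2\sqrt i$, we have $s_k\geq q^ke^{-C\langle k\rangle}$ and $\gamma_k\geq e^{-C\langle k\rangle}$ at high steps. Together with (i), (iii) and (13), this gives (17).

Suppose the first inequality in (16) holds at the low step $k$, as it does for $k=0$. For large $M$,

$$c\eta_k\lambda_k\le f_k(x_k)\le2\eta_k\lambda_k.\tag{18}$$

Measured in the norm of the current ellipsoid, $x_k$ and the next target have length at most $\eta_ke^{C\langle k\rangle}$. Since $f_k(0)<0\le v_k$, the low cut has depth at most $g_k^tx_k$, which obeys the same bound. In a triangle this bound is below $\omega_i$ for large $M$, so Lemma 3.1.2 applies.

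At the following high steps $j<k^+$ we have $0\le v_j\le l_j\le f_k(x_k)$. Their depths therefore fall short of the nominal ones by

$$v_j/s_j\le\eta_k^2e^{C\langle k\rangle}.$$

For the finitely many pairs, these bounds and the continuity of (1) give convergence to the ideal opening. For both pairs and triangles they give

$$\|x_{k^+}-\lambda_{k^+}y\|\le q^k\eta_k^2e^{C\langle k\rangle}.$$

As $k^+\le k+3$, we have $\eta_k\le\eta_{k^+}^{0.9}$. Hence (16) holds at $k^+$ once $M$ is large, uniformly in $k$. This completes the induction.

For large $M$ all centers have norm less than $1/2$, so no norm cut occurs. The Lipschitz bound follows from (14) and (16). □

### 3.4. Lower bound proof

It remains to show that all answers come from one convex function.

**Lemma 3.4.1.** *For large $M$ and every $j$, we have $\sup_{k\neq j}f_k(x_j)<f_j(x_j)$.*

**Proof.** Recall that $f_k(0)<0<f_k(x_k)$ for all $k$.

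*Case 1: $k$ is high and $j$ is low.* By (16), $x_j/\lambda_j\in U$. Hence $g_k^tx_j<0$ and $f_k(x_j)<f_k(0)<0$.

*Case 2: both are high.* If both belong to the scheme, then (iii) gives either $f_k(x_j)<0$ or

$$f_k(x_j)\le s_k|g_k^tx_j|\le\tfrac12f_j(x_j).$$

If $k$ belongs to the opening and $j>k$, then $f_k(x_j)<0$ by the uniform margin in (13). If $j$ belongs to the opening and $k>j$, then (14), $\|x_j\|\le1$ and $\gamma_j\geq h^2/2$ give $f_k(x_j)\le\frac12f_j(x_j)$.

*Case 3: both are low.* Put $r:=\min(j,k)$. By (15) and (16), for large $M$,

$$f_j(x_j)-f_k(x_j)\geq\delta_r-C\eta_r^{3/2}\lambda_r\geq\tfrac12\delta_r.$$

For fixed $j$ only finitely many values of $r$ occur.

*Case 4: $k$ is low and $j$ is high.* By (15)–(17), there is a constant $C\geq1$ with

$$f_k(x_j)\le\eta_kq^je^{C\langle j\rangle}-\delta_k,\qquad f_j(x_j)\geq q^je^{-C\langle j\rangle}.$$

If $M\langle k\rangle\geq3C\langle j\rangle$, then $f_k(x_j)\le\frac12f_j(x_j)$. Otherwise $\langle j\rangle>M\langle k\rangle/(3C)$. For large $M$ this forces $j\geq2k$ and makes $j$ as large as we wish. Then

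$$\frac{\eta_kq^je^{C\langle j\rangle}}{\delta_k}\le c^{-1}(j+30)\,q^{j/2}e^{4C\langle j\rangle}<1,$$

and so $f_k(x_j)<0$. □

We can now prove the main result.

**Theorem 3.4.1.** *For every $n\geq3$ there is a constant $C$ with the following property. For every level rule, including $v_k=l_k$ and $v_k=f^*$, there is a $1$-Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ with a unique minimizer, satisfying Assumption 2.2.1, such that*

$$l_m-f^*\geq q^m\exp(-Cm^{2/3})\qquad\text{for all }m\geq1.$$

*The run contains no norm cuts, and $f$ is differentiable at every center. In particular, whichever subgradient oracle is used,*

$$\lim_{m\to\infty}(l_m-f^*)^{1/m}=\frac1{\sqrt{ab}}.$$

**Proof.** Fix $M$ large enough for Lemmas 3.3.1 and 3.4.1. Like the other parameters, it depends only on $n$. Define

$$f:=\max\{0,\ \sup_kf_k\}.$$

This function is convex and $1$-Lipschitz, and $f^*=f(0)=0$. By Lemma 3.4.1 and the common Lipschitz bound, $f=f_j$ near $x_j$. By induction, the algorithm applied to $f$ therefore performs exactly the run of Subsection 3.3.

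The lower bound follows from (17) and (18), and the limit follows from Theorem 2.2.1. By (i), the ellipsoids at low steps shrink to the origin. They contain all minimizers in the starting ball, and the set of minimizers is convex. Hence the minimizer is unique. □

For a constraint $F(x)\le0$, the algorithm of [4] cuts at an infeasible center inside the ball with $d_k\in\partial F(x_k)$ and depth $F(x_k)/\sqrt{d_k^tA_kd_k}$. This is a cut at a known level, so the example applies to it as well.

**Corollary 3.4.1.** *Fix $n\geq3$. Consider all $1$-Lipschitz convex functions $F$ with $F(\hat x)\le-\Delta$ at some point $\hat x$ with $\|\hat x-x_0\|\le1/2$. As $\Delta\downarrow0$, the worst-case number of steps that the algorithm of [4] needs to reach a feasible center is*

$$(1+o(1))\,\frac{\ln(1/\Delta)}{\ln(1/q)}.$$

*The lower bound holds already for piecewise linear $F$.*

**Proof.** Take the construction for the rule $v_k=0$ and put $F:=\max_{k\le m}f_k$. The algorithm visits $x_0,\ldots,x_m$, all of which are infeasible. By (15) and (17), $F(0)\le-q^m\exp(-Cm^{2/3})$. This gives the lower bound.

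Conversely, all cuts made before the first feasible center retain $\hat x$. As in the proof of Theorem 2.2.1, constraint cuts have $\|g_k\|\le1/\Delta$ and norm cuts have $\|g_k\|\le2$. If $m\geq1$ such cuts are made and $\Delta\le1/2$, then (2) gives $\Delta\le Cq^m$. □

**Remarks.** 1. By Theorem 2.2.1, the factor $\exp(-Cm^{2/3})$ cannot be replaced by a positive constant for the rule $v_k=f^*$. We do not claim that the exponent $2/3$ is best possible.

2. The results concern exact arithmetic and are asymptotic for fixed $n$. They do not conflict with the savings observed in [4] on planar location problems. They also do not cover variants that reuse stored cuts, use parallel cuts, or evaluate $f$ away from the centers.

3. The construction needs a third coordinate for the tilt, and it needs the inequality $W_2>Q$. Whether knowledge of $f^*$ improves the worst-case rate for $n=2$ remains open.
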